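\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\code}{\operatorname{code}}

\begin{document}

\title{The Frequency Domain of Directed Simplicial Filters\\ and Their Worst-Case Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed Simplicial Neural Networks (Dir-SNNs) learn from asymmetric higher-order relations by passing messages along face maps. Their shift operators do not commute, so the Hodge-based frequency analysis of undirected simplicial filters does not apply. In this paper, we give a spectral theory for linear filters built from face maps. We group directed complexes by their \emph{profile}, a color-refinement quotient that prescribes the degrees up to one factor per dimension. We prove that the frequencies of a profile are its isometric sheaves: every complex splits into such sheaves, and every such sheaf occurs, to any accuracy, in a directed flag complex with that profile and possibly large degrees. The worst-case gain of a filter over a profile is then given exactly by one semidefinite program, solvable in polynomial time for fixed dimension. Over all complexes, with operators scaled by degree bounds, the gain is still computable. When the degree bound is prescribed as part of the input, the gain is computable for digraphs, but in dimension two no algorithm approximates it within any constant factor. This last result uses the undecidability theorem behind the disproof of the Aldous--Lyons conjecture.
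\end{abstract}

\section{Introduction}

A frequency response allows us to understand a filter without knowing the domain on which it will run. If a symmetric graph shift $S$ has its spectrum in $[-1,1]$, then $\|p(S)\|\le\max_{[-1,1]}|p|$ for every polynomial $p$, whatever the size of the graph. Bounds of this kind control how much a learned filter amplifies noise, and how far apart two filters can be. Topological Deep Learning (TDL) has such a theory for undirected simplicial complexes, thanks to the Hodge decomposition. In this work, we ask what replaces it when the simplices are directed.

\textbf{Related Works.} Lecha et al.\ \cite{lecha24} introduced Dir-SNNs and the Directed Simplicial Weisfeiler--Leman (D-SWL) test, building on directed simplicial paths \cite{riihimaki}. They left a spectral theory of the underlying filters to future work. The model was extended to semi-simplicial sets, with further expressivity results, in \cite{lecha25}. Scalar frequency responses are available for Hodge and Dirac filters \cite{barbarossa,yang,battiloro}, and for methods that encode direction in one Hermitian operator \cite{magnet,dshn}. For non-commuting shifts, algebraic signal processing uses irreducible representations as matrix-valued frequencies \cite{parada}. Sheaves of Hilbert spaces are studied spectrally in \cite{hansen}, and semi-cosimplicial structures are related to spreadability in \cite{evans}. Exact semidefinite programs (SDPs) are known for worst-case problems over abstract operators \cite{helton,bousselmi}, and the computability of norms in group algebras is studied in \cite{fritz}.

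\textbf{Current Gaps.} Any family of matrices can be split into irreducible blocks. A spectral theory must also say \emph{which} blocks occur. The operators of a Dir-SNN are rescaled $0/1$ matrices, tied together by the simplicial identities and, after a flag lifting, by the cliques of a digraph. We are not aware of a description of their blocks, or of a method for computing the worst-case gain of their filters.

\textbf{Contribution.} We address both questions for linear filters built from face maps.
\begin{enumerate}[leftmargin=19pt]
\item[\textit{\textbf{C1.}}] We \textbf{determine the frequency domain} of the complexes sharing a profile, such as a D-SWL quotient with degrees known up to scale. It consists of the isometric sheaves on the profile. Each of them is approximated inside a directed flag complex (Theorem~\ref{thm:freq}).
\item[\textit{\textbf{C2.}}] We show that \textbf{one SDP gives the exact worst-case gain} over all complexes with a given profile. For fixed dimension, it is solvable in time polynomial in the sizes of the profile and of the network, including its depth (Theorem~\ref{thm:sdp}).
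\item[\textit{\textbf{C3.}}] We prove a \textbf{computability threshold between digraphs and directed 2-complexes}. With a degree bound given in the input, the worst-case gain is computable in dimension one and inapproximable from dimension two on. Without a prescribed bound, it is computable in every dimension (Theorem~\ref{thm:comp}).
\end{enumerate}
As an example, we determine the region filled by the numerical ranges of the node shifts of regular directed complexes.

\section{Background}

This section fixes the domains, the operators, and the filters.

\textbf{Directed Complexes.} Fix $N\ge1$. All complexes are finite, non-empty, and of dimension at most $N$. A \emph{directed simplicial complex} $\K$ is a set of tuples of distinct vertices that is closed under non-empty subtuples. The face map $d_i$ deletes position $i$ from an $n$-simplex $(v_0,\dots,v_n)$. The \emph{directed flag complex} of a digraph consists of the tuples with $v_i\to v_j$ for all $i<j$. More generally, a \emph{semi-simplicial set} $Q$ consists of finite sets $Q_0,\dots,Q_N$ and maps $d_i:Q_n\to Q_{n-1}$, $0\le i\le n$, with $d_id_j=d_{j-1}d_i$ for $i<j$. For $q\in Q_n$ and $\emptyset\neq J\subseteq\{0,\dots,n\}$, we write $q_J$ for the face of $q$ that keeps the positions in $J$.

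\textbf{Face Operators.} Given weights $w:Q\to(0,\infty)$, let $L^2(Q_n)$ be the space of real signals on $Q_n$ with $\|x\|^2=\sum_q w(q)x(q)^2$. The face operators and their adjoints are
\begin{equation}\label{eq:D}
(D_ix)(q)=x(d_iq),\quad (D_i^*y)(p)=\sum_{d_iq=p}\frac{w(q)}{w(p)}\,y(q).
\end{equation}
A \emph{scale} is a vector $r=(r_1,\dots,r_N)$ of positive rationals. A directed simplicial complex at scale $r$ has weight $w_r=1/(r_1\cdots r_n)$ on each $n$-simplex. Then $D_i^*=D_i^\top/r_n$ on $L^2(\K_n)$, so the scale just normalizes the sums. On $n$-simplices, the matrices of the lower and upper adjacencies of \cite{lecha24} are
\begin{equation}\label{eq:adj}
A^{ij}_{\downarrow,1}=r_n\,D_iD_j^*,\qquad A^{ij}_{\uparrow,1}=r_{n+1}\,D_i^*D_j,
\end{equation}
with one message per shared face or coface. These are the adjacencies used by D-SWL and in the experiments of \cite{lecha24}. We do not treat the $(k,i,j)$-adjacencies with $k>1$.

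\textbf{Filters.} A \emph{filter} $h$ is a list of signals $x_1,\dots,x_s$ of dimensions $n_1,\dots,n_s$. Some are inputs. Each other one is obtained from earlier ones by a \emph{step}
\begin{equation}\label{eq:steps}
x_t=\textstyle\sum_u a_ux_u,\qquad x_t=D_ix_u,\qquad\text{or}\quad x_t=D_i^*x_u,
\end{equation}
with real $a_u$. Some signals are marked as outputs. A \emph{run} is an assignment of signals satisfying all steps. We write $h(Q)$ for the map from the orthogonal sum of the input spaces to that of the output spaces, and $\|h(Q)\|$ for its \emph{gain}. If all inputs and outputs have the same dimension, $\|h(\K)\|$ is the usual spectral norm. Filters include linear multi-channel Dir-SNNs of any depth on \eqref{eq:adj}, boundaries, and coboundaries. They also include linear Dir-GNNs \cite{rossi} with sum aggregation, and Hodge filters, since the coboundary operator is $\sum_i(-1)^iD_i$.

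\section{Spectral Theory of Directed Simplicial Filters}

We first describe the classes of complexes and their frequencies. We then compute worst-case gains.

\textbf{Motivation.} A filter is usually applied to many complexes that share a coarse structure, such as the connection proportions between communities, but differ in size and density. We want a frequency domain that depends only on this structure. It should be large enough to give valid bounds, and small enough to give tight ones.

\textbf{Profiles.} A map $\pi:(R,\mu)\to(Q,w)$ of weighted semi-simplicial sets is \emph{equitable} if it is onto, commutes with the face maps, and
\begin{equation}\label{eq:equit}
\sum_{\sigma\in\pi^{-1}(q),\ d_i\sigma=\tau}\mu(\sigma)=\frac{w(q)}{w(d_iq)}\,\mu(\tau)
\end{equation}
for all $q$, $i$, and $\tau\in\pi^{-1}(d_iq)$. Compositions of equitable maps are equitable. A \emph{profile} is a pair $(Q,w)$ with rational weights. A complex $\K$, taken at a scale $r$, \emph{has profile} $(Q,w)$ if it maps equitably onto it. In words, $\K$ is colored by $Q$, and each simplex of color $d_iq$ is the $i$-th face of exactly $r_nw(q)/w(d_iq)$ simplices of color $q\in Q_n$.

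Every complex has a canonical profile: its stable D-SWL color classes, with their total weights. Indeed, a stable color determines the colors of the faces and the number of $i$-th cofaces of each color. We define
\[
\gamma_{Q,w}(h)=\sup\|h(\K)\|,
\]
where the supremum is over all complexes and all scales with profile $(Q,w)$.

\textbf{Frequencies.} A \emph{frequency} $\F$ over $Q$ is an isometric sheaf. It consists of a finite-dimensional Euclidean space $\F_q$, possibly zero, for each $q\in Q$, and linear isometric embeddings $V_{q,i}:\F_{d_iq}\to\F_q$ with
\begin{equation}\label{eq:sheaf}
V_{q,j}V_{d_jq,i}=V_{q,i}V_{d_iq,j-1}\qquad(i<j).
\end{equation}
Its signal spaces are $\F_n=\bigoplus_{q\in Q_n}\F_q$, with $\|x\|^2=\sum_qw(q)\|x(q)\|^2$. Its face operators are $(D_ix)(q)=V_{q,i}\,x(d_iq)$. Running \eqref{eq:steps} with these operators and their adjoints gives a matrix $h(\F)$, the \emph{frequency response}. A non-zero frequency is \emph{irreducible} if it is not an orthogonal sum of two non-zero ones.

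\begin{theorem}\label{thm:freq}
Let $(Q,w)$ be a profile.
\begin{enumerate}[label=(\alph*),leftmargin=17pt]
\item If $\K$ has this profile, there are irreducible frequencies $\F^1,\dots,\F^m$ and isometric identifications $L^2(\K_n)=\bigoplus_k\F^k_n$ under which $h(\K)=\bigoplus_kh(\F^k)$ for every filter $h$.
\item For every frequency $\F$ and every $\varepsilon>0$, there are a directed flag complex $\K$, having this profile at some scale, and isometric embeddings $\Phi:\F_n\to L^2(\K_n)$, $0\le n\le N$, such that
\[
\|D_i\Phi-\Phi D_i\|\le\varepsilon,\qquad\|D_i^*\Phi-\Phi D_i^*\|\le\varepsilon
\]
for all face operators.
\item For every filter, $\gamma_{Q,w}(h)=\sup_\F\|h(\F)\|$. Restricting to directed flag complexes does not change $\gamma_{Q,w}(h)$.
\end{enumerate}
\end{theorem}
\noindent\textbf{\textit{Proof.}} Deferred to the Appendix.

Part (a) is the Fourier transform, and is elementary. The substance is (b). Once the scale is free, the requirements that the operators be combinatorial and that all cliques be filled impose no gain inequality beyond those that follow from \eqref{eq:sheaf}. The proof realizes $\F$ by linear functions of Gaussian vectors, quantizes these vectors, and turns the resulting weighted object into an unweighted flag complex.

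\textbf{Exact Worst-Case Gain.} The supremum in (c) ranges over frequencies of unbounded dimension, but only the inner products among the signals of one run matter. Let
\[
I_n=\{(t,J):1\le t\le s,\ J\subseteq\{0,\dots,n\},\ |J|=n_t+1\}.
\]
The index $(t,J)$ stands for signal $t$ read on face $J$, and $|I_n|\le s2^N$. Let $E_i:\R^{I_{n-1}}\to\R^{I_n}$ be the coordinate embedding induced by the increasing injection of positions that skips $i$. Let $e_t$ be the basis vector of $(t,\{0,\dots,n_t\})$ in $\R^{I_{n_t}}$. For each $q\in Q_n$ we take a symmetric $I_n\times I_n$ matrix $G_q$, subject to
\begin{equation}\label{eq:cons}
G_q\succeq0,\qquad E_i^\top G_qE_i=G_{d_iq}.
\end{equation}
For the three steps in \eqref{eq:steps} and $q\in Q_{n_t}$, the \emph{residual} is, respectively,
\begin{equation}\label{eq:res}
\ell_{t,q}=\begin{cases}
G_q\big(e_t-\sum_ua_ue_u\big),\\[2pt]
G_q(e_t-E_ie_u),\\[2pt]
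G_qe_t-\sum_{d_iq'=q}\frac{w(q')}{w(q)}E_i^\top G_{q'}e_u.
\end{cases}
\end{equation}
With $\mathcal{E}_t=\sum_{q\in Q_{n_t}}w(q)\,e_t^\top G_qe_t$, consider the SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{t\text{ output}}\mathcal{E}_t\\
\text{subject to}\quad&\textstyle\sum_{t\text{ input}}\mathcal{E}_t\le1,\quad\eqref{eq:cons},\quad\text{all }\ell_{t,q}=0.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:sdp}
For every profile and every filter, the value of \eqref{eq:sdp} is $\gamma_{Q,w}(h)^2$. The gain is attained by a frequency with $\dim\F_q\le s2^N$ for all $q$. For rational coefficients, it can be computed to within $\varepsilon$ in time polynomial in $2^N$, $\log(1/\varepsilon)$, and the encoding lengths of $(Q,w)$ and $h$.
\end{theorem}
\noindent\textbf{\textit{Proof.}} Deferred to the Appendix.

Applied to $h-h'$, the theorem gives the exact worst-case error made in replacing one filter by another, for instance a directed filter by a Hodge filter.

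\textbf{\textit{Remark.}} Theorems~\ref{thm:freq} and~\ref{thm:sdp} hold, with the same proofs, when the coefficients $a_u$ depend on the color $q$, because $\Phi$ respects colors. This covers mean aggregation and degree normalization. It also covers the Jacobian of a differentiable nonlinear Dir-SNN, with sums normalized by the scale, at an input that is constant on colors.

\textbf{Bounded Degrees.} The complexes in Theorem~\ref{thm:freq}(b) can have very large degrees, and for one fixed scale \eqref{eq:sdp} is only an upper bound. We now ask what can be computed from degree bounds alone. Call $\K$ \emph{$r$-bounded} if, for all $n$ and $i$, each $(n-1)$-simplex is the $i$-th face of at most $r_n$ simplices of dimension $n$. Let $\gamma_r(h)$ be the supremum of $\|h(\K)\|$ over the $r$-bounded directed simplicial complexes at scale $r$, and let $\gamma_\infty(h)=\sup_r\gamma_r(h)$.

\begin{theorem}\label{thm:comp}
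Consider filters with rational coefficients.
\begin{enumerate}[label=(\alph*),leftmargin=17pt]
\item For every $N$, $\gamma_\infty(h)$ is computable from $h$ to any precision.
\item For $N=1$, $\gamma_r(h)$ is computable from $(h,r)$ to any precision.
\item Let $N\ge2$. From a Turing machine and a rational $\varepsilon>0$, one can compute a scale $r$ and a filter $h$ with one node input and one node output, such that $\gamma_r(h)=1$ if the machine halts and $\gamma_r(h)\le\varepsilon$ otherwise.
\end{enumerate}
\end{theorem}
\noindent\textbf{\textit{Proof.}} Deferred to the Appendix.

By (c), no algorithm approximates $\gamma_r(h)$ from $(h,r)$ within a constant factor once triangles are present. The reason is that a filter can use fans of directed triangles to certify that a walk closes up. This allows it to run the subgroup tests of \cite{bclv,bcv}.

\section{A Worked Example}

We apply the theory to the simplest profile.

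\textbf{Setup.} Call $\K$ \emph{$N$-regular} if each $(n-1)$-simplex is the $i$-th face of exactly $r_n\ge1$ simplices, for all $1\le n\le N$ and all $i$. This is the profile with one simplex per dimension and $w\equiv1$. For instance, the directed flag complex of the Paley tournament on seven nodes is $2$-regular, with $r=(3,1)$. The normalized node adjacency matrix is $T_\K=D_1^*D_0$.

For a square matrix $T$, let $M_N(T)$ be the $(N+1)\times(N+1)$ block matrix with $I$ on the diagonal, $T$ above it, and $T^*$ below it. Put $\Omega_N=\{z\in\mathbb{C}:M_N(z)\succeq0\}$. The numerical range of $T$ is the set of values $x^*Tx$ over complex unit vectors $x$.

\begin{corollary}\label{cor:reg}
Let $\K$ range over the $N$-regular complexes.
\begin{enumerate}[label=(\alph*),leftmargin=17pt]
\item For every real non-commutative polynomial $p$, the supremum of $\|p(T_\K,T_\K^\top)\|$ is the maximum of $\|p(T,T^\top)\|$ over real matrices with $M_N(T)\succeq0$.
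\item The closure of the union of the numerical ranges of the $T_\K$ is $\Omega_N$. It consists of $[-1/N,1]$ and the non-real $z$ with
\[
|\arg z|+(N+1)\,|\arg(1-z)|\le\pi.
\]
\item If $N\ge2$, then $\|T_\K^{k+1}-T_\K^k\|\le5/k$ for all $k\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In a frequency, let $V_j:\F_0\to\F_N$ be the isometry of vertex $j$, and let $T=D_1^*D_0$. For $i<j$, both $V_i$ and $V_j$ factor through the edge $\{i,j\}$, so $V_i^*V_j=T$. Hence $M_N(T)\succeq0$. Conversely, given such a $d\times d$ matrix, take $\F_n=(\R^d)^{n+1}/\ker M_n(T)$ with inner product $M_n(T)$. Inserting a zero block at position $i$ defines the isometries, and $D_1^*D_0=T$. Now apply Theorems~\ref{thm:freq} and~\ref{thm:sdp}.

(b) Compressing each block of $M_N(T_\K)$ to a unit vector shows that the numerical range lies in $\Omega_N$. If $z\in\Omega_N$, its real $2\times2$ form $T$ has $M_N(T)\succeq0$ and eigenvalue $z$. Theorem~\ref{thm:freq}(b) then gives approximate eigenvectors for $z$ in regular complexes.

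For real $z$, the eigenvalues of $M_N(z)$ are $1-z$ and $1+Nz$. For $\operatorname{Im}z>0$, put $\varphi=\arg z$ and $\theta=\arg(1-\bar z)$, both in $(0,\pi)$. The leading minor of order $m$ is
\[
\frac{z(1-\bar z)^m-\bar z(1-z)^m}{z-\bar z}=|1-z|^m\,\frac{\sin(\varphi+m\theta)}{\sin\varphi}.
\]
If $\varphi+(N+1)\theta\le\pi$, the first $N$ minors are positive and the last is non-negative, so $M_N(z)\succeq0$. Otherwise, the first $m$ with $\varphi+m\theta>\pi$ gives a negative minor. The lower half-plane follows by conjugation.

(c) Let $z\in\Omega_N\subseteq\Omega_2$. By (b), $|1-z|\le2(1-\operatorname{Re}z)$. The inequality $\det M_2(z)\ge0$ reads $2|z|^2(1-\operatorname{Re}z)\le1-|z|^2$. Thus $|z^k(1-z)|\le|z|^{k-2}(1-|z|^2)\le2/k$. By \cite{crouzeix}, $\|p(T)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $T$, for every polynomial $p$.
\end{proof}

\textbf{Discussion.} The set $\Omega_1$ is the unit disc. For $N\ge2$, the set $\Omega_N$ has a corner at $1$, which rules out rapidly oscillating modes that decay slowly. On an even directed cycle, $\|T^{k+1}-T^k\|=2$ for every $k$. Evenly distributed directed triangles force this quantity down to $O(1/k)$, regardless of size and degree.

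\section{Conclusions}

We identified the frequency domain of linear directed simplicial filters over a profile with its isometric sheaves, and computed the worst-case gain by one SDP. We also showed that, under a degree bound given in the input, the gain passes from computable to inapproximable between dimensions one and two. Our extremal complexes are very large, and we do not know how small they can be made. It also remains open whether Theorem~\ref{thm:comp}(c) holds for one fixed degree bound, and whether global Lipschitz constants of nonlinear Dir-SNNs admit an exact description.

\appendix

We first show that every profile is the profile of a directed flag complex. Combined with a Gaussian construction, this gives Theorem~\ref{thm:freq}, from which we derive Theorem~\ref{thm:sdp}. We then prove the computable cases of Theorem~\ref{thm:comp}, and finally its undecidable case.

One elementary estimate is used throughout. An \emph{$\eta$-run} is an assignment of signals in which each step holds up to an error of norm at most $\eta$. Let $\beta\ge2$ bound all $\|D_i\|$ and all $\sum_u|a_u|$. By induction on $t$, each signal of a run has norm at most $\beta^s$ times the input norm, and each signal of an $\eta$-run is within $\beta^s\eta$ of the run with the same inputs. On every frequency over $(Q,w)$ we have
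\begin{equation}\label{eq:b}
\|D_i\|^2\le b^2:=\max_{p,j}\sum_{d_jq=p}\frac{w(q)}{w(p)}.
\end{equation}

\textbf{Realizing Profiles.} The second step below is the pigeonhole construction of conformal covers due to Hodkinson and Otto \cite{hodkinson}. The other two steps make the complex simplicial and give its fibers the required sizes.

\begin{lemma}\label{lem:flag}
For every profile $(Q,w)$ there are a directed flag complex $\K$ of dimension at most $N$, a scale $r$, and an equitable map $\pi:\K\to Q$ whose fiber over each $q$ has total weight $c_0w(q)$, for a constant $c_0>0$. Consequently, $x\mapsto c_0^{-1/2}\,x\circ\pi$ is an isometric embedding that commutes with all $D_i$ and $D_i^*$.
\end{lemma}

\begin{proof}
Call a surjective map $\pi$ that commutes with face maps \emph{uniform} if, for all $q$ and $i$, all elements of $\pi^{-1}(d_iq)$ have equally many preimages under $d_i$ in $\pi^{-1}(q)$. This number is $|\pi^{-1}(q)|/|\pi^{-1}(d_iq)|$. Hence a uniform map becomes equitable when each weight is split evenly over its fiber. We build uniform maps $\K\to\mathcal{Z}\to\mathcal{Y}\to Q$ and split the weights at each stage.

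\textit{1) A Simplicial Cover:} Identify the simplices of $Q$ with the non-zero elements of $\mathbb{Z}_m$, where $m=|Q|+1$. Consider pairs $(\iota,f)$, where $\iota\in\{0,\dots,N\}$ and $f$ maps the non-empty tuples of distinct elements of $\{0,\dots,N\}$ to $\mathbb{Z}_m$. A tuple $((\iota_j,f_j))_{j=0}^n$ is a \emph{lift} of $q\in Q_n$ if the $\iota_j$ are distinct and, for every non-empty sequence $J$ of distinct positions,
\begin{equation}\label{eq:share}
\sum_{j\in J}f_j(\iota_J)=\begin{cases}q_J&\text{if $J$ is increasing,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Here $\iota_J$ lists the $\iota_j$ in the order given by $J$. A lift determines $q$, and its $i$-th face is a lift of $d_iq$. Thus the lifts form a directed simplicial complex $\mathcal{Y}$ over $Q$. A set of vertices carries at most one simplex, because only one of its orderings gives a non-zero sum.

To extend a lift of $d_iq$ to a lift of $q$, we choose $\iota_i$ in one of $N+1-n\ge1$ ways. Each equation \eqref{eq:share} with $i\in J$ then prescribes $f_i$ at a different argument, and its other values are free. The number of extensions is positive and independent of the given lift. Every vertex of $Q$ has a lift, so $\mathcal{Y}\to Q$ is onto and uniform.

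\textit{2) A Flag Cover:} Call a non-empty set $U$ of vertices of $\mathcal{Y}$ \emph{missing} if it carries no simplex. A vertex of a new digraph is a vertex $v$ of $\mathcal{Y}$ together with a label in $\{1,\dots,|U|-1\}$ for each missing $U\ni v$. Draw an edge from a copy of $u$ to a copy of $v$ if $(u,v)\in\mathcal{Y}$ and their labels differ for every missing $U\supseteq\{u,v\}$. Let $\mathcal{Z}$ be the directed flag complex of this digraph.

A clique projects injectively onto a set $U$, which cannot be missing by the pigeonhole principle. So $U$ carries a simplex, and the orders agree because the edges do. The lifts of a simplex $y$ correspond to choosing an injection $y\cap U\to\{1,\dots,|U|-1\}$ for each missing $U$. These exist since $U\not\subseteq y$. Every such choice for a face of $y$ has equally many extensions. Hence $\mathcal{Z}\to\mathcal{Y}$ is uniform. Again, a vertex set carries at most one simplex.

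\textit{3) Equalizing the Weights:} Let $X$ be the vertex set of $\mathcal{Z}$. For $U\subseteq X$, let $t(U)$ be the current rational weight of the simplex on $U$ if there is one, and $t(U)=1$ otherwise. Multiplicative M\"obius inversion gives positive rationals $m_B$, for $\emptyset\ne B\subseteq X$, with
\[
\prod_{\emptyset\ne B\subseteq U}m_B=\frac{t(X)}{t(X\setminus U)}\qquad\text{for all }U\subseteq X.
\]
Dividing the identity for $X$ by the one for $X\setminus U$ gives $\prod_{B\cap U\ne\emptyset}m_B=t(U)$. Let $M$ be a common denominator of the $m_B$.

A vertex of the final digraph is a vertex $v\in X$ with a label in $\{1,\dots,Mm_B\}$ for each $B\ni v$. Draw an edge from a copy of $u$ to a copy of $v$ if $(u,v)\in\mathcal{Z}$ and their labels agree for every $B\supseteq\{u,v\}$. Let $\K$ be its directed flag complex. A lift of the $n$-simplex on $U$ is a choice of one label for each $B$ that meets $U$. Face maps forget coordinates, so $\K\to\mathcal{Z}$ is uniform.

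The number of sets $B$ meeting $U$ depends only on $n$. The number of lifts is therefore $c_nt(U)$, for a constant $c_n$. Put $c_n=1$ in empty dimensions. After splitting, every $n$-simplex of $\K$ has weight $1/c_n$. This is $w_r/c_0$ for the scale $r_n=c_n/c_{n-1}$, as required. The last claim follows from \eqref{eq:D} and \eqref{eq:equit}.
\end{proof}

\textbf{The Frequency Domain.} We use the standard identification of a Euclidean space with the linear functions of a Gaussian vector \cite{janson}.

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
\textit{1) Decomposition:} Let $\pi:\K\to Q$ be equitable. Let $\F_q$ be the space of functions on $\pi^{-1}(q)$, with squared norm $w(q)^{-1}\sum_\sigma w_r(\sigma)x(\sigma)^2$. By \eqref{eq:equit}, the maps $V_{q,i}x=x\circ d_i$ are isometric, and they satisfy \eqref{eq:sheaf}. This frequency has the same signal spaces and face operators as $\K$. Splitting it repeatedly into orthogonal sums proves (a) and the inequality $\le$ in (c).

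\textit{2) A Gaussian Model:} Now let $\F$ be any frequency, and let $\nu_q$ be the standard Gaussian measure on $\F_q$. The maps $V_{q,i}^*$ send $\nu_q$ to $\nu_{d_iq}$, and by \eqref{eq:sheaf} they obey the simplicial identities. Put
\[
\mathcal{H}_n=\bigoplus_{q\in Q_n}L^2(\F_q,w(q)\nu_q),\qquad(D_if)_q=f_{d_iq}\circ V_{q,i}^*.
\]
These operators also satisfy \eqref{eq:b}, and
\[
(D_i^*f)_p(g')=\sum_{d_iq=p}\frac{w(q)}{w(p)}\,\mathbb{E}\big[f_q(g)\mid V_{q,i}^*g=g'\big].
\]
Define an isometric embedding $\Gamma:\F_n\to\mathcal{H}_n$ by $(\Gamma x)_q(g)=\langle x(q),g\rangle$. For an isometric embedding $V$ and a standard Gaussian $g$,
\[
\langle x,V^*g\rangle=\langle Vx,g\rangle,\qquad\mathbb{E}[g\mid V^*g=g']=Vg'.
\]
The first identity gives $D_i\Gamma=\Gamma D_i$, and the second gives $D_i^*\Gamma=\Gamma D_i^*$.

\textit{3) Quantization:} Fix $0<\delta<1$. Partition each $\F_q$ into finitely many Borel cells so that $\mathbb{E}\|g-\mathbb{E}[g\mid\text{cell}]\|^2\le\delta^2$. Refine the partitions, in order of increasing dimension, so that each $V_{q,i}^*$ maps every cell into a single cell. Refining preserves the error bound.

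A cell of positive measure is mapped into a cell of positive measure. These cells therefore form a finite semi-simplicial set $R$ over $Q$. Give a cell $c\subseteq\F_q$ the weight $\mu(c)=w(q)\nu_q(c)$. Since $V_{q,i}^*$ sends $\nu_q$ to $\nu_{d_iq}$, the map $(R,\mu)\to(Q,w)$ satisfies \eqref{eq:equit}.

The space $L^2(R_n)$ is the subspace of $\mathcal{H}_n$ of functions constant on cells. If $\Pi$ projects onto it, the operators of $R$ are $\Pi D_i\Pi$ and $\Pi D_i^*\Pi$, and $\|\Gamma-\Pi\Gamma\|\le\delta$. Hence $\Phi=\Pi\Gamma(\Gamma^*\Pi\Gamma)^{-1/2}$ is an isometric embedding into $L^2(R_n)$ with $\|\Phi-\Gamma\|\le2\delta$. For $D\in\{D_i,D_i^*\}$, step 2 gives
\[
\|\Pi D\Phi-\Phi D\|\le\|D(\Phi-\Gamma)\|+\|(\Gamma-\Phi)D\|\le4b\delta.
\]

\textit{4) Realization:} Choose $\delta$ with $4b\delta<\varepsilon$. The conditions \eqref{eq:equit} on $\mu$ form a homogeneous rational linear system, so $\mu$ is a limit of positive rational solutions. The inner products and operators of $R$ depend continuously on $\mu$. We may thus take $\mu$ rational, orthonormalize $\Phi$ again, and keep the errors below $\varepsilon$.

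Apply Lemma~\ref{lem:flag} to $(R,\mu)$. The composite $\K\to R\to Q$ is equitable, and composing $\Phi$ with the embedding of the lemma proves (b). Finally, $\Phi$ sends a run on $\F$ with unit input to a $\beta^s\varepsilon$-run on $\K$ with the same norms. Letting $\varepsilon\to0$ proves the inequality $\ge$ in (c), using flag complexes only.
\end{proof}

\textbf{The Semidefinite Program.} Working with the Gram matrices of one run follows performance estimation \cite{drori,bousselmi}. Recovering operators from such matrices is in the spirit of \cite{helton}.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
\textit{1) Exactness:} Take a frequency and a run with input norm at most $1$. By \eqref{eq:sheaf}, composing the maps $V$ gives a well-defined isometric embedding $V_{q,J}:\F_{q_J}\to\F_q$. Let $G_q$ be the Gram matrix of the vectors $V_{q,J}\,x_t(q_J)$, $(t,J)\in I_n$. Then \eqref{eq:cons} holds and $\mathcal{E}_t=\|x_t\|^2$. The vector $\ell_{t,q}$ lists the inner products of these vectors with the error of step $t$ at $q$, so it vanishes.

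Conversely, let $(G_q)$ satisfy \eqref{eq:cons}. Put $\F_q=\R^{I_n}/\ker G_q$, with inner product $G_q$. By \eqref{eq:cons}, $E_i$ induces an isometric embedding $V_{q,i}$. Since $E_jE_i=E_iE_{j-1}$ for $i<j$, we obtain a frequency. Let $x_t(q)$ be the class of $e_t$. Again $\mathcal{E}_t=\|x_t\|^2$, and $\ell_{t,q}$ lists the inner products of the error of step $t$ at $q$ with the classes of the basis vectors. These now span $\F_q$. So if all residuals vanish, the $x_t$ form a run.

The value of \eqref{eq:sdp} is therefore $\sup_\F\|h(\F)\|^2$, which is $\gamma_{Q,w}(h)^2$ by Theorem~\ref{thm:freq}. Feasible entries are bounded by $\beta^{2s}/\min w$, so the maximum is attained. The corresponding frequency has $\dim\F_q\le|I_n|\le s2^N$.

\textit{2) Running Time:} Program \eqref{eq:sdp} need not be strictly feasible. For $0<\eta\le1$, replace each equation $\ell_{t,q}=0$ by
\[
\begin{pmatrix}G_q&\ell_{t,q}\\\ell_{t,q}^\top&\eta^2\end{pmatrix}\succeq0.
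\]
In the frequency just built, this says that the error of step $t$ at $q$ has norm at most $\eta$. A feasible point thus gives an $\eta'$-run with $\eta'=\eta(\sum_qw(q))^{1/2}$. So the square root of the new value lies between $\gamma_{Q,w}(h)$ and $\gamma_{Q,w}(h)+s\beta^s\eta'$. Feasible entries are at most $\beta^{2s}(1+\eta')^2/\min w$ in absolute value. An $\eta$ of polynomial bit length makes $s\beta^s\eta'\le\varepsilon/2$.

The only remaining equations are those in \eqref{eq:cons}, which identify pairs of entries. The point $G_q=\lambda I$ satisfies them. At this point the residuals are proportional to $\lambda$, so $\|\ell_{t,q}\|^2\le\lambda\eta^2/2$ and $\sum_{t\text{ input}}\mathcal{E}_t\le1/2$ for some $\lambda>0$ of polynomial bit length. Within the solution space of the equations, the feasible set thus contains an explicit ball and lies in another, with radii of polynomial bit length. The ellipsoid method \cite{gls} finds its value to within $\varepsilon^2/4$ in polynomial time.
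\end{proof}

\textbf{The Computable Cases.} Call a weighted semi-simplicial set \emph{substochastic} if $\sum_{d_iq=p}w(q)\le w(p)$ for all $p$ and $i$. A complex at scale $r$ is substochastic exactly when it is $r$-bounded. By \eqref{eq:D}, all $D_i$ and $D_i^*$ are then contractions in the weighted $L^1$, $L^2$, and $L^\infty$ norms. Hence we can compute from $h$ a constant $C\ge1$ that bounds, in all three norms, the maps $h$ and $h^*h$ and the maps from the inputs to each $x_t$. We regard the inputs as one function $x$ on the disjoint union of their domains.

\begin{lemma}\label{lem:int}
Let $\K$ be $r$-bounded with $h(\K)\neq0$, and let $k\ge4$ be an integer. There is a non-zero integer input $x$ with $\|x\|_\infty\le k^k$ and
\[
\|hx\|^2/\|x\|^2\ge\|h(\K)\|^2-O(C^2/\sqrt k),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Start from a unit maximizer $x$. Band $j\in\mathbb{Z}$ consists of the entries with $k^j\le|x|<k^{j+1}$. Set to zero the bands in the residue class modulo $k$ of least energy. This moves $x$ by at most $k^{-1/2}$.

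The rest is a sum of blocks $x^{(a)}$ of $k-1$ consecutive bands. The non-zero entries of block $a$ have absolute values in $[m_a,k^{k-1}m_a)$, where $m_a$ is a power of $k$. Those of lower blocks are below $m_a/k$. Therefore
\[
\Big|\Big\langle h^*hx^{(a)},\sum_{a'<a}x^{(a')}\Big\rangle\Big|\le C\|x^{(a)}\|_1\frac{m_a}k\le\frac Ck\|x^{(a)}\|^2.
\]
Expanding $\|h\sum_ax^{(a)}\|^2$ shows that passing to a suitable non-zero block lowers the quotient by at most $2C/k$. Rescale this block so that $m_a=k$, and round it to integers. Rounding has relative error at most $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(a)]
Take an $r$-bounded $\K$, an input $x$ from Lemma~\ref{lem:int}, and its run. We have $\|x_t\|_\infty\le Ck^k$. Since $x$ is integer, $\|x_t\|_1\le C\|x\|_1\le C\|x\|^2$. Round each $x_t$ toward zero to a multiple of $1/k$. The error is pointwise at most $\min(1/k,|x_t|)$, so its squared norm is at most $C\|x\|^2/k$.

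Identify two $n$-simplices $\sigma,\sigma'$ if all rounded signals agree on $\sigma_J$ and $\sigma'_J$ for every $J$. The classes, with their total weights, form a substochastic semi-simplicial set $Q$. Its size is at most a number $B$ computable from $h$, $k$, and $N$. Let $\Pi$ project onto the signals that are constant on classes. The operators of $Q$ are the compressions by $\Pi$, and $\|x_t-\Pi x_t\|\le\eta:=(C/k)^{1/2}\|x\|$. Thus $(\Pi x_t)$ is an $\eta$-run on $Q$, with input $\Pi x=x$. For $k$ computable from $h$ and $\varepsilon$, we get $\|h(Q)\|\ge\|h(\K)\|-\varepsilon$.

Conversely, let $(Q,w)$ be substochastic. Rational points are dense in a rational polyhedral cone, so $w$ is a limit of rational substochastic weights. For these, Lemma~\ref{lem:flag} gives an $r$-bounded $\K$ with $\|h(\K)\|\ge\|h(Q)\|$. By continuity, $\|h(Q)\|\le\gamma_\infty(h)$.

Hence $\gamma_\infty(h)$ is within $\varepsilon$ of the supremum of $\|h(Q)\|$ over the substochastic weights on the finitely many $Q$ with $|Q|\le B$. Whether this supremum exceeds a given rational is a sentence over the real field, which is decidable \cite{tarski}. Bisection on $[0,C]$ completes the computation.
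\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
By Lemma~\ref{lem:int}, it suffices to maximize $\|hx\|^2/\|x\|^2$ over $r$-bounded digraphs and integer inputs bounded by $k^k$. All signals of such runs take values in a computable finite set.

An \emph{edge type} records the edge signals on an edge and the node signals at both ends. A \emph{star type} records the signals at a node and the multisets of types of its incoming and outgoing edges, each of size at most $r_1$. We keep the star types whose records agree at the center and satisfy every step at the center and on the edges. In a run, the numbers $n_\theta$ of stars of each type satisfy linear balance equations: each edge type occurs equally often as incoming and as outgoing. The input and output energies are linear in $(n_\theta)$.

Conversely, take a non-zero, non-negative integer solution. Matching outgoing with incoming half-edges of equal type gives a directed multigraph with a run. Number its edges $1,\dots,m$. Replace each node $v$ by the nodes $(v,j)$, $j\in\mathbb{Z}_{m+1}$, and edge number $e$ from $u$ to $v$ by the edges $(u,j)\to(v,j+e)$. This removes loops and parallel edges, and multiplies all $n_\theta$ by $m+1$. The supremum is therefore the value of a finite rational linear program: maximize the output energy over non-negative balanced $(n_\theta)$ of input energy $1$.
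\end{proof}

\textbf{The Undecidable Case.} We use the following result of Bowen, Chapman, Lubotzky, and Vidick \cite[Theorems 7.3 and 7.4]{bclv}, whose proof is completed in \cite{bcv}. We state it for the conjunction of the challenges in their subgroup test.

\begin{fact}
From a Turing machine one can compute a finite set $W_0$, a finite subset $W$ of the free group on $W_0$, a family $\mathcal{D}$ of subsets of $W$, and a rational $\lambda\in(0,1]$ with the following property. In an action of this group on a finite non-empty set, call a point $x$ \emph{accepted} if $\{a\in W:xa=x\}\in\mathcal{D}$. If the machine halts, then in some such action all points are accepted. Otherwise, in every such action at least a fraction $\lambda$ of the points is not accepted.
\end{fact}

After adjusting $W$ and $\mathcal{D}$, we may assume that $1\notin W$, that $\emptyset\ne W_0\subseteq W$, and that $W$ is closed under inverses and non-empty subwords of reduced words. Let $\mathcal{R}$ be the set of sequences of two or three elements of $W$ with product $1$.

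\begin{proof}[Proof of Theorem~\ref{thm:comp}(c)]
Our filter uses only simplices of dimension at most two, so we take $N=2$. Assign distinct integers $\code(\cdot)\ge2$ to the non-empty subsets of $W$ and to the pairs $(\rho,j)$, where $\rho\in\mathcal{R}$ and $j$ is a position in $\rho$. Set
\[
r_1=r_2=(|W|+3|\mathcal{R}|)(1+\max\code).
\]

\textit{1) Operations Available to a Filter:} A \emph{move} assigns to each $r$-bounded complex a partial injection between its simplices of two given dimensions, whose $0/1$ matrix is one fixed rational polynomial in the $D_i$ and $D_i^\top$. A \emph{mask} is a move contained in the identity, and we identify it with its domain. Products and transposes show that compositions and inverses of moves are moves, and that their domains are masks. Boolean combinations of masks are masks.

For a mask $P$, the matrix $D_i^\top PD_i$ is diagonal. Its entry at $\tau$ counts the $\sigma\in P$ with $d_i\sigma=\tau$, and lies in $\{0,\dots,r_1\}$. By polynomial interpolation, each level set of this count is a mask. Let $E$ be the level set for the value $1$. The matrix $PD_iE$ shows that the following is a move:
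\[
d_i^P:\sigma\mapsto d_i\sigma,\quad\text{defined when $\sigma\in P$ and $d_i\sigma\in E$.}
\]
All these polynomials are computable.

\textit{2) Reading an Action:} Let $\deg_i(e)$ count the triangles whose $i$-th face is the edge $e$. For $a\in W$ and for each pair $(\rho,j)$, define masks
\begin{align*}
P_a&=\{e:\deg_1(e)=\code(L)\text{ for some }L\ni a\},\\
S_{\rho,j}&=\{e:\deg_1(e)=1,\ \deg_0(e)=\code(\rho,j)\},\\
T_{\rho,j}&=\{\sigma:d_2\sigma\in S_{\rho,j},\ \deg_2(d_2\sigma)=1\}.
\end{align*}
Let $Z_a$ be the mask of nodes that meet no edge of $P_a$. Put $x\cdot a=x$ on $Z_a$, and $x\cdot a=d_0^{P_a}(d_1^{P_a})^{-1}(x)$ wherever this is defined. These two moves have disjoint domains and disjoint ranges, so $x\mapsto x\cdot a$ is a move. A complex has no loops, so its fixed points are exactly $Z_a$.

\textit{3) Certifying Closed Walks:} For $\rho=(a_1,\dots,a_k)\in\mathcal{R}$ and a node $x$, put $x_0=x$ and $x_j=x_{j-1}\cdot a_j$. If this walk is defined, let $j_1<\dots<j_m$ be the indices with $x_{j-1}\notin Z_{a_j}$, and put $j_{m+1}=j_1$. We say that $x$ \emph{passes} $\rho$ if the walk is defined and either $m=0$ or the following procedure succeeds.
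\begin{enumerate}[label=(\roman*),leftmargin=19pt]
\item Let $f_1$ be the unique edge of $S_{\rho,j_1}$ that enters $x$.
\item For $l=1,\dots,m$, put $T=T_{\rho,j_l}$ and $\sigma_l=(d_2^T)^{-1}(f_l)$. Require $d_0^T(\sigma_l)\in P_{a_{j_l}}$ and $f_{l+1}:=d_1^T(\sigma_l)\in S_{\rho,j_{l+1}}$.
\item Require that no other edge of $S_{\rho,j_1}$ has the same source as $f_{m+1}$.
\end{enumerate}
For each possible list of indices, these conditions say that certain compositions of moves are defined at $x$. So the nodes that pass $\rho$ form a mask.

If $x$ passes $\rho$, then $x_k=x$. This is clear for $m=0$. Otherwise, we can write $f_l=(c,y_l)$ and $\sigma_l=(c,y_l,y_{l+1})$, with one common source $c$ and $y_1=x$. At step $j_l$ the walk follows the only edge of $P_{a_{j_l}}$ leaving its current node, so $y_{l+1}=x_{j_l}$ by induction. By (iii), $f_{m+1}=f_1$. Hence $x_k=y_{m+1}=x$.

\textit{4) The Filter:} Call $x$ \emph{valid} if it passes every $\rho\in\mathcal{R}$ and $\{a:x\in Z_a\}\in\mathcal{D}$. Let $P_{\rm val}$ be the mask of valid nodes. Let $(U_af)(x)=f(x\cdot a)$, with value $0$ where $x\cdot a$ is undefined. The operator
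\[
H=I-P_{\rm val}+\sum_{a\in W}(I-U_a)^\top(I-U_a)
\]
is a filter, and $0\preceq H\preceq5|W|\,I$ on every $r$-bounded complex. Put $\eta_0=\lambda^2/(36|W|^4)$ and
\[
h=\big(I-H/(5|W|)\big)^{\kappa},
\]
with $\kappa$ so large that $(1-\eta_0/(5|W|))^\kappa\le\varepsilon$. It suffices to show that $H$ is singular on some $r$-bounded complex if the machine halts, and that $H\succeq\eta_0I$ on all of them otherwise.

\textit{5) The Halting Case:} Take a finite action on a set $X$ in which all points are accepted. For distinct $x,y\in X$ with $L(x,y)=\{a\in W:xa=y\}\ne\emptyset$, create the edge $(x,y)$. Attach $\code(L(x,y))$ triangles $(x,z,y)$ to it, each with a new node $z$.

For each $x\in X$ and $\rho\in\mathcal{R}$, consider the closed walk $x_0=x$, $x_j=x_{j-1}a_j$. If it is not constant, deleting its stationary steps leaves a simple directed cycle of length two or three. In that case, create a new node $c$, and for each non-stationary step $j$ create the triangle $(c,x_{j-1},x_j)$. Attach $\code(\rho,j)$ triangles $(z,c,x_{j-1})$ to the spoke $(c,x_{j-1})$, each with a new node $z$. Include all faces.

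For fixed $(\rho,j)$, the map $x\mapsto x_{j-1}$ is injective. So a node of $X$ receives at most $3|\mathcal{R}|$ spokes, and the complex is $r$-bounded. Every spoke has $\deg_1=\deg_2=1$, and every edge at a node $z$ lies in one triangle only. Thus $P_a=\{(x,xa):xa\ne x\}$, and $S_{\rho,j}$ is the set of spokes created for $(\rho,j)$. These spokes have distinct sources and distinct targets. Likewise, the triangles in $T_{\rho,j}$ have distinct $i$-th faces for each $i$.

It follows that $x\cdot a=xa$ on $X$, that all other nodes are fixed, and that every $x\in X$ is valid. The indicator of $X$ lies in the kernel of $H$.

\textit{6) The Non-Halting Case:} On any $r$-bounded complex, let $f$ be a unit node signal with $\langle f,Hf\rangle\le\eta\le1$. Replacing $f$ by $|f|$ does not increase this form, so assume $f\ge0$. For $\theta>0$ let $X_\theta=\{x:f(x)^2>\theta\}$. Call $x\in X_\theta$ \emph{good} if it is valid and $x\cdot a\in X_\theta$ for all $a\in W$, and \emph{bad} otherwise. We have $\int_0^\infty|X_\theta|\,d\theta=1$, and by Cauchy--Schwarz,
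\begin{align*}
\int_0^\infty\#\{\text{bad }x\in X_\theta\}\,d\theta&\le\eta+\sum_{a\in W}\big\|f^2-(U_af)^2\big\|_1\\
&\le\eta+2|W|\sqrt\eta\le3|W|\sqrt\eta.
\end{align*}
Hence some non-empty $X=X_\theta$ has at most $3|W|\sqrt\eta\,|X|$ bad points.

For each $g\in W_0$, restrict $x\mapsto x\cdot g$ to a partial injection of $X$ and extend it to a permutation. This defines an action of the free group on $X$. If $y$ is good, then $yg=y\cdot g$. Also $yg^{-1}=y\cdot g^{-1}$, because $y\cdot g^{-1}\in X$ and $(y\cdot g^{-1})\cdot g=y$ by step 3.

Suppose that $x$ and all $x\cdot a$, $a\in W$, are good. Let $ag\in W$ be a reduced word with last letter $g$ and $a\ne1$. Since $x$ passes $(a,g,(ag)^{-1})$ and $(ag,(ag)^{-1})$, and moves are injective, we have $(x\cdot a)\cdot g=x\cdot(ag)$. Induction on word length gives $xa=x\cdot a$ for all $a\in W$. As $x$ is valid, it is accepted.

By injectivity, the supposition fails for at most $|W|+1$ times as many points as there are bad ones. The Fact now gives $\lambda\le6|W|^2\sqrt\eta$, that is, $\eta\ge\eta_0$. Therefore $H\succeq\eta_0I$.
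\end{proof}

\end{document}
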